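\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,algorithmic,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\tilde O}
\newcommand{\tf}{\tilde f}
\newcommand{\tF}{\tilde F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Tall or Wide: Beating Both Primal and Dual Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Csiba and Richt\'arik computed the total arithmetic complexities $T_P$ and $T_D$ of primal and dual randomized coordinate descent, under optimal serial sampling, for L2-regularized empirical risk minimization with smooth convex losses. For $n$ dense unit-norm examples with $d\le n$ features, $1$-smooth losses and regularization parameter $\lambda$, the smaller of the two is $nd+d/\lambda$. Acceleration lowers it to $nd+d\sqrt{n/\lambda}$. We give a method of total complexity $\tO(nd+d\sqrt{d/\lambda})$ under the same assumptions. It runs in nearly linear time for $\lambda\ge d/n^2$, where the earlier bounds require $\lambda\ge 1/n$. To our knowledge, such a bound was available only for quadratic and nearly quadratic losses. For arbitrary data with $d\le n$ our bound is $\tO(nd+d\sqrt{T_D})$, and for dense data of any shape it is $\tO(nd+\min\{n,d\}\sqrt{\min\{T_P,T_D\}})$. The method updates the full gradient lazily, and it damps its own trajectory so that few updates are needed.
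\end{abstract}

\section{Introduction}

A linear predictor with $d$ features can be trained on $n$ examples by applying randomized coordinate descent (RCD) to the regularized empirical risk minimization (ERM) problem or to its dual \cite{SDCA,Quartz}. Csiba and Richt\'arik \cite{CR} compared the two options by their \emph{total complexity}, the number of iterations times the average cost of an iteration. They showed that importance sampling minimizes the resulting bounds among serial samplings. For dense data they found that the dual method wins when $n>d$ and the primal method when $n<d$.

These bounds can be accelerated, either directly \cite{APCG,SPDC,NUACDM,Katyusha,PURE} or by generic schemes \cite{Catalyst,APPA}. For $n\ge d$ dense examples of comparable norm and condition number $\Phi$, the outcome is $nd+d\sqrt{n\Phi}$. The count of $n+\sqrt{n\Phi}$ example accesses is optimal in the finite-sum oracle model in high dimension \cite{LZ,WS}. Entrywise sampling \cite{GS,CJST} helps on numerically sparse data, but not when the entries have comparable size.

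Two lines of work do better by using the explicit form of the data. For least squares, Agarwal et al.\ \cite{Leverage} replace $\sqrt{n\Phi}$ by $\sqrt{d\Phi}$ using leverage scores. This is the result closest to ours. It extends to losses whose second derivatives are bounded above and below, at a price polynomial in the ratio of the bounds. That ratio is infinite for the logistic, squared hinge and Huber losses.

The second line is interior point methods, which avoid polynomial dependence on $\Phi$ and pay more in the dimension. Given suitable barriers, they solve ERM in about the time needed to multiply two matrices of order $n$ \cite{LSZ}, or in time $\tO(nd+d^6\sqrt n)$ \cite{LPT}; see \cite{TwoSparse} for a recent account. For linear programs the time is $\tO(nd+d^{2.5})$ \cite{TallLP,DenseLP}.

\subsection{Contributions}

We obtain total complexity $\tO(nd+d\sqrt{d\Phi})$ for \emph{all} smooth convex losses, which improves the accelerated bound by a factor of up to $\sqrt{n/d}$. More generally, for every data matrix with $d\le n$ we obtain $\tO(nd+d\sqrt{T_D})$, where $T_D$ is the optimal dual complexity of \cite{CR} (Theorem~\ref{thm:main}). A standard sketching argument then covers $d>n$ (Theorem~\ref{thm:dense}). The oracle lower bounds do not apply, because the method stores and uses signed sums of examples.

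Several ingredients are borrowed. The inner loop is a variance-reduced iteration with negative momentum \cite{SVRG,Katyusha,MiG}. Tracking margins by heavy-hitter queries on many time scales comes from robust interior point methods \cite{TallLP}. We also use self-concordance \cite{NN}, iterative refinement in the spirit of \cite{AKPS}, sign sketches arranged in a tree \cite{AMS,CM}, subsampling by level sets \cite{IW} and skip lists \cite{Pugh}. The new ingredient is a family of temporary penalties, which we call \emph{springs}. They bound the total movement of the margins and preserve the accelerated rate.

\section{ERM and the Cost of Primal and Dual RCD}

Let $\bX\in\R^{d\times n}$ hold the examples in its columns, let $\lambda>0$, and let $\phi_1,\dots,\phi_n:\R\to\R$ be convex and $\beta$-smooth. We seek the minimizer $w^*$ of
\begin{equation}\label{eq:P}
P(w):=\frac1n\sum_{j=1}^n\phi_j(\ip{\bX_{:j}}{w})+\frac\lambda2\|w\|^2 .
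\end{equation}
Write $\|\cdot\|_0$ for the number of nonzeros, and put
\[
\kappa:=\frac{\beta}{\lambda n},\qquad C_P:=\sum_{i=1}^d\|\bX_{i:}\|_0\|\bX_{i:}\|^2,\qquad C_D:=\sum_{j=1}^n\|\bX_{:j}\|_0\|\bX_{:j}\|^2 .
\]
Up to logarithms, the optimal total complexities found in \cite{CR} are
\[
T_P=\|\bX\|_0+\kappa C_P\qquad\text{and}\qquad T_D=\|\bX\|_0+\kappa C_D .
\]
We set $\Phi:=\kappa\|\bX\|_F^2$ and $\Lambda:=d+\Phi$. The symbol $\tO$ hides a fixed power of $\log(2n\Lambda)$. We charge unit cost for real arithmetic (including roots, logarithms and rounding), for a uniform random number, and for evaluating $\phi_j$ or $\phi_j'$. The Bregman divergence of $g$ is $D_g(x,y):=g(x)-g(y)-\ip{\nabla g(y)}{x-y}$.

\section{A Lazy Method with Springs}

We describe one \emph{round}. It receives a point $w^0$ and a guess $\Delta>0$, which is \emph{correct} if $\Delta/2\le P(w^0)-P(w^*)\le\Delta$. Its task is to decrease $P$ by a constant fraction of $\Delta$.

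\subsection{Normalization}

Let $F(x):=\big(P(w^0+\sqrt{\Delta/\lambda}\,x)-P(w^0)\big)/\Delta$. Then
\begin{equation}\label{eq:F}
F(x)=\ip cx+\tfrac12\|x\|^2+\sum_j f_j(\ip{a_j}x),
\end{equation}
where $c=\sqrt{\lambda/\Delta}\,w^0$, $a_j=\sqrt\kappa\,\bX_{:j}$, and each $f_j$ is convex and $1$-smooth with $f_j(0)=0$.

Replace example $j$ by $t_j=\max\{1,\lceil n\|a_j\|^2/\Lambda\rceil\}$ copies, each with vector $a_j/\sqrt{t_j}$ and loss $f_j(\sqrt{t_j}\,\cdot)/t_j$. This leaves $F$ unchanged and produces at most $2n$ examples. Add zero examples until their number is $N=2^H\in[2n,4n)$. From now on $j\in[N]$, and
\begin{equation}\label{eq:norms}
\|a_j\|^2\le\Lambda/n,\qquad \sum_j\|a_j\|_0\|a_j\|^2=\kappa C_D .
\end{equation}
Let $\ell:=\max\{\ell_0,\lceil\log_2(N\Lambda)\rceil\}$, where $\ell_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\ell_0$. The parameters are
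\begin{gather*}
\omega:=1+\frac{\kappa C_D}{\Lambda},\quad m:=\Big\lceil\frac{d^2}{\omega}\Big\rceil,\quad L:=\ell^{13}\Lambda,\quad \theta:=\frac1{\lceil2+\sqrt{L/m}\,\rceil},\quad \eta:=\frac1{2\theta L},\quad K:=\frac\ell\theta,\\
Q:=\lceil\log_2K\rceil,\quad V:=\ell^9,\quad U:=\ell^{11},\quad M:=\frac1{\ell^3(N+dK)},\quad \mu:=\frac{2M}{U^2}.
\end{gather*}
Note that $\omega\le d+1$, and that $H$, $Q$ and $\log(1/\mu)$ are $O(\ell)$.

\subsection{Lazy losses}

We first replace each loss by one whose curvature varies slowly.

\begin{lemma}\label{lem:surrogate}
For each $j$ one can construct, in $O(\ell)$ operations, a twice differentiable function $\tf_j$ with $\tf_j(0)=0$ such that:\\
(i) $2f_j(s/2)-O(M\ell^2)\le\tf_j(s)\le f_j(2s)/2+O(M\ell^2)$ for $|s|\le\sqrt\Lambda$;\\
(ii) $0<\tf_j''\le O(\ell)$, and $\sqrt{M/\tf_j''}$ is $1$-Lipschitz;\\
(iii) $\tf_j$, $\tf_j'$ and $\tf_j''$ can be evaluated in $O(\ell)$ operations.
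\end{lemma}

Define the \emph{radius} $r_j(s):=U^{-1}\sqrt{M/\tf_j''(s)}$, which is $(1/U)$-Lipschitz. Every example carries a \emph{centre} $\bar s_j$, and its \emph{zone} is the interval $|s-\bar s_j|\le r_j(\bar s_j)$. To \emph{refresh} $j$ at $x$ is to set $\bar s_j\leftarrow\ip{a_j}x$. For $t\ge0$ let
\[
\chi(t):=\begin{cases}0,&t\le1,\\ (t-1)^2/2,&1\le t\le2,\\ t-3/2,&t\ge2.\end{cases}
\]
The \emph{lazy loss} of example $j$ is
\[
g_j(s):=\tf_j(\bar s_j)+\tf_j'(\bar s_j)(s-\bar s_j)+\mu\,\chi\big(D_{\tf_j}(s,\bar s_j)/\mu\big).
\]
We will see that $g_j$ is affine on the zone. An example whose margin stays in its zone therefore contributes a constant vector to the gradient.

\subsection{Springs}

Place the examples at the leaves of a complete binary tree of depth $H$, in uniformly random order. Identify each node with the set of examples below it.

A \emph{spring of level $q\in\{0,\dots,Q\}$ anchored at $x'$} is created as follows. Using the centres at the moment of creation, define the affine functions
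\[
v_j(x):=\ip{a_j}{x-x'}/r_j(\bar s_j).
\]
Later refreshes do not alter them. For $h=q,\dots,H$, draw a uniformly random node $I_h$ of depth $h$, and let $\gamma_h:=2^{(q-h)/2}$. The spring is the convex function
\[
S_q(x):=\sum_{h=q}^H\ \sum_{j\in I_h}\chi\big(8|v_j(x)|/\gamma_h\big),
\]
which is zero if $q>H$. The method holds at most one spring of each level. Its \emph{model} at the end of iteration $k$ is
\begin{equation}\label{eq:G}
G_k(x):=\Big(\ip cx+\tfrac12\|x\|^2\Big)+\sum_{j=1}^Ng_j(\ip{a_j}x)+V\mu\sum_q2^qS_q(x),
\end{equation}
where the last sum is over the springs present. The initial model is $G_0$.

A spring of level $q$ lives for $2^q$ iterations on average. If many margins move during its life, its value becomes large, and discarding it lowers the model. This decrease pays for the work of refreshing those examples.

\subsection{The algorithm}

The \emph{terms} of \eqref{eq:G} fall into $O(\ell^2)$ families. The first consists of the bracket alone. The second consists of the lazy losses, and we attach it to the root. Each pair $(q,h)$ gives one more family, consisting of the terms $V\mu2^q\chi(8|v_j|/\gamma_h)$ and attached to the node $I_h$.

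To \emph{sample a term}, choose a family uniformly. For the first family, return its term with probability $1/\Lambda$. For any other, choose $j$ uniformly from its node and return the $j$th term with probability $n\|a_j\|^2/\Lambda$. In all remaining cases, including an absent spring, return nothing. Let $p_e$ be the probability of returning the term $e$, and let $\cB$ be the Euclidean unit ball.

\begin{algorithm}[H]
\caption{One round}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $x^0=z=0$; $\bar s_j=0$ for all $j$; no springs
\FOR{$k=1,\dots,K$}
\FOR{$i=1,\dots,m$}
\STATE Let $\bar z$ be the projection of $z-\eta\nabla G_{k-1}(x^{k-1})$ onto $\cB$, and set $y^i=(1-\theta)x^{k-1}+\theta\bar z$
\STATE Sample a term $e$ of $G_{k-1}$ and set $z=\bar z-\frac{\eta}{p_e}\big(\nabla e(y^i)-\nabla e(x^{k-1})\big)$; if none is returned, set $z=\bar z$
\ENDFOR
\STATE Choose $x^k$ uniformly from $y^1,\dots,y^m$
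\STATE Draw $\nu_k\in\{0,\dots,Q\}$ independently, with $\Prob(\nu_k\ge q)=2^{-q}$
\STATE \emph{Flag} $j$ if $k=1$, or if $|v_j(x^k)|\ge\ell^{-4}$ for some present spring of level at most $\nu_k$
\STATE Refresh at $x^k$ every $j$ that is flagged or has $\ip{a_j}{x^k}$ outside its zone
\STATE For $q=0,\dots,\nu_k$, discard the spring of level $q$ (if any) and create one anchored at $x^k$
\ENDFOR
\STATE \textbf{Output:} $\bar x/2$, where $\bar x=\frac1K\sum_{k=0}^{K-1}x^k$
\end{algorithmic}
\end{algorithm}

All the points $x^k$ lie in $\cB$. By an \emph{iteration} we mean one pass of the outer loop.

\section{Iteration Count and Total Arithmetic Cost}

We bound the number of iterations, then their average cost, and then combine the two. All proofs are in the appendix.

\subsection{Number of iterations}

Since $\omega\Lambda\le d+2\kappa C_D$, a round has
\begin{equation}\label{eq:K}
K=\tO\big(1+\sqrt{\kappa C_D}/d\big)
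\end{equation}
iterations. Let $\sigma_k:=\sum_qS_q(x^k)$, summed over the springs of $G_{k-1}$. The next theorem shows that a round makes progress and that the springs stay small.

\begin{theorem}\label{thm:progress}
Let $\Delta$ be correct. With probability at least $0.99$, the order of the leaves is such that
\[
\E[F(\bar x/2)]\le-\frac1{10}\qquad\text{and}\qquad\sum_{k=1}^K\E[\sigma_k]=\tO(n+dK),
\]
where the expectations are over the remaining randomness.
\end{theorem}

The orders for which we prove this are called \emph{good}; they are defined in Lemma~\ref{lem:order}.

\subsection{Average cost of an iteration}

Executed literally, an iteration of Algorithm~\ref{alg} reads all the data. This can be avoided.

\begin{theorem}\label{thm:cost}
Let $\Delta$ be correct and let the order of the leaves be good. There is an implementation which, with probability at least $0.98$, reproduces the run of Algorithm~\ref{alg} in $\tO(nd+d^2K)$ operations. The average cost of an iteration is then $\tO(d^2+nd/K)$.
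\end{theorem}

\subsection{Total complexity}

Repeating rounds gives our main result.

\begin{theorem}\label{thm:main}\textbf{(Total complexity)}
Let $\{\phi_j\}$ be convex and $\beta$-smooth. Given $w^0\in\R^d$ and $\epsilon\in(0,1)$, one can compute a random point $w$ with
\[
\E[P(w)-P(w^*)]\le\epsilon\,\big(P(w^0)-P(w^*)\big)
\]
in $\tO\big(nd+d^2+d\sqrt{\kappa C_D}\big)\log(2/\epsilon)$ operations. In particular, for $d\le n$ the total complexity is
\[
\tO\big(nd+d\sqrt{T_D}\big).
\]
\end{theorem}

\section{The Face-Off Revisited}

\subsection{Dense data}

Let $n_-:=\min\{n,d\}$ and $n_+:=\max\{n,d\}$. For $d\le n$ we can insert $C_D\le d\|\bX\|_F^2$ into Theorem~\ref{thm:main}. For $d>n$, the quadratic regularizer allows the features to be compressed, as in dual random projection \cite{DRP}. Together these give the following.

\begin{theorem}\label{thm:dense}
For every $\bX$, the guarantee of Theorem~\ref{thm:main} can be reached in $\tO\big(nd+n_-^{3/2}\sqrt\Phi\big)\log(2/\epsilon)$ operations.
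\end{theorem}

If $\bX$ has no zero entries, then $\min\{T_P,T_D\}=nd+n_-\Phi$. The new total complexity is therefore
\[
\tO\Big(nd+n_-\sqrt{\min\{T_P,T_D\}}\Big).
\]
Table~\ref{tab} compares the bounds. Up to logarithms, ours is never larger than the other two. Once $\Phi\ge n_+^2/n_-$, it is smaller than the accelerated bound by a factor of order $\sqrt{n_+/n_-}$. For example, take $n\ge d$ unit-norm examples, $\beta=1$ and $\lambda=d/n^2$. The three bounds are then of order $n^2$, $n^{3/2}d^{1/2}$ and $nd$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Method & Total complexity & Nearly linear when\\
\midrule
Better of primal and dual RCD \cite{CR} & $nd+n_-\Phi$ & $\Phi\le n_+$\\
The same, accelerated \cite{NUACDM,Katyusha,Catalyst} & $nd+n_-\sqrt{n_+\Phi}$ & $\Phi\le n_+$\\
Theorem~\ref{thm:dense} & $nd+n_-\sqrt{n_-\Phi}$ & $\Phi\le n_+^2/n_-$\\
\bottomrule
\end{tabular}
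\caption{Bounds in terms of $n$, $d$ and $\Phi$ for dense data and smooth convex losses, without logarithms.}
\label{tab}
\end{table}

\subsection{Sparse data}

Generic acceleration turns $T_D$ into $\|\bX\|_0+\sqrt{\|\bX\|_0\,\kappa C_D}$. For $d\le n$, Theorem~\ref{thm:main} replaces $\|\bX\|_0$ under the root by $d^2$, and the additive term by $nd$. It is therefore better when $\|\bX\|_0\gg d^2$ and $\kappa C_D\gg n^2d^2/\|\bX\|_0$. Outside this range accelerated RCD remains preferable. It may also be preferable when a few examples carry most of the norm, since the bound of \cite{NUACDM} adapts to that case.

\section{Conclusions and Extensions}

On dense data, the larger of $n$ and $d$ need not multiply the condition number, whatever the smooth convex loss. The result is theoretical. The hidden power of the logarithm is large, we have not tried to reduce it, and we make no claim about practical speed.

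We do not know whether the term $nd$ in Theorem~\ref{thm:main} can be replaced by $\|\bX\|_0$, as it can for least squares \cite{Leverage}. The obstacle in our implementation is that sums of many sparse examples are dense.

\clearpage
\section*{APPENDIX}

\section*{Proof of Lemma~\ref{lem:surrogate}}

Drop the index $j$ and put $R=\sqrt\Lambda$. Consider the grid $\pm2^i\sqrt M$, $0\le i\le\lceil\log_2(R/\sqrt M)\rceil$. Consecutive grid points bound $O(\ell)$ intervals. For such an interval $J=[p,p']$, let $o_J$ be its midpoint and let $w_J=(f'(p')-f'(p))/2\in[0,|J|/2]$. Let $\alpha$ be the mean of $f'$ at the two extreme grid points, and define
\[
\psi(s):=\alpha+\sum_J\clip(s-o_J,w_J),\qquad \clip(t,w):=\max\{-w,\min\{t,w\}\}.
\]
The function $\psi$ is nondecreasing and agrees with $f'$ on the grid. Hence $f'(s/2)\le\psi(s)\le f'(2s)$ for $\sqrt M\le s\le R$, and the reverse inequalities hold for $-R\le s\le-\sqrt M$. For $|s|\le\sqrt M$, all three quantities are within $2\sqrt M$ of $f'(0)$. Integration gives
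\begin{equation}\label{eq:psi}
2f(s/2)-4M\le\int_0^s\psi\le f(2s)/2+4M\qquad(|s|\le R).
\end{equation}

Next we smooth each clip with $w=w_J>0$. Put $b=\min\{w,\sqrt M\}$ and $e(t)=\max\{|t|-w+b,0\}$, and let
\[
\zeta_J(t):=\int_0^t\frac{M\,dt'}{(M/b+e(t'))^2}.
\]
If $w>b$ then $b=\sqrt M$, so in all cases $\zeta_J(t)=t=\clip(t,w)$ for $|t|\le w-b$. For other $t$,
\[
|\zeta_J(t)|=w-\frac M{M/b+e(t)},\qquad|\clip(t,w)|=w-\max\{b-e(t),0\},
\]
and the signs agree. Therefore
\begin{equation}\label{eq:clip}
\int_{-3R}^{3R}|\zeta_J(t)-\clip(t,w)|\,dt\le b^2+2M\ln(1+3Rb/M)=O(M\ell).
\end{equation}
Define $\tf$ by $\tf(0)=0$ and
\[
\tf'(s)=\alpha+Ms/R^2+\sum_{J:\,w_J>0}\zeta_J(s-o_J).
\]
As $|o_J|\le2R$, (i) follows from \eqref{eq:psi} and \eqref{eq:clip}. Each summand has an elementary antiderivative, which gives (iii). Since $0<\zeta_J'\le1$, we have $0<\tf''\le O(\ell)$.

Finally, $\tf''/M=\sum_i\varrho_i^{-2}$, where each $\varrho_i$ is positive and $1$-Lipschitz: it is either the constant $R$ or of the form $M/b+e(\cdot-o_J)$. Then $\varrho=(\sum_i\varrho_i^{-2})^{-1/2}$ is locally Lipschitz, and almost everywhere
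\[
|\varrho'|\le\sum_i(\varrho/\varrho_i)^3\le\sum_i(\varrho/\varrho_i)^2=1 .
\]
This proves (ii). \qed

\section*{Proof of Theorem~\ref{thm:progress}}

The proof uses five lemmas. The first concerns the lazy losses.

\begin{lemma}\label{lem:lazy}
For every centre $\bar s_j$:\\
(i) $g_j$ is convex and $O(\ell)$-smooth, and $\tf_j-\frac32\mu\le g_j\le\tf_j$;\\
(ii) $g_j'=\tf_j'(\bar s_j)$ on the zone;\\
(iii) $D_{g_j}(s',s)\ge\frac{U\mu}8\cdot\frac{|s'-s|}{r_j(s)}-M$ for all $s,s'\in\R$.
\end{lemma}

\begin{proof}
Drop the index and write $D=D_{\tf}(\cdot,\bar s)$. The function $\chi$ is convex and nondecreasing, with $t-\frac32\le\chi(t)\le t$. This gives convexity and the two bounds in (i). Almost everywhere,
\[
g''=\chi'(D/\mu)\tf''+\chi''(D/\mu)(D')^2/\mu .
\]
Here $(D')^2\le2D\sup\tf''$, and $\chi''(D/\mu)=0$ for $D>2\mu$. So $g''\le5\sup\tf''=O(\ell)$.

We have $\tf''=\mu/(2r^2)$, and $r\ge r(s)/2$ within distance $r(s)$ of $s$. Hence
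\begin{equation}\label{eq:zone}
D_{\tf}(s',s)\le\mu\qquad\text{whenever }|s'-s|\le r(s).
\end{equation}
This proves (ii). For $s'=s\pm r(s)$, part (i) and \eqref{eq:zone} give
\[
\tf(s)-\tfrac32\mu+g'(s)(s'-s)\le g(s')\le\tf(s)+\tf'(s)(s'-s)+\mu,
\]
so $|g'(s)-\tf'(s)|\le5\mu/(2r(s))$.

Now let $s'$ be arbitrary and put $t=|s'-s|/(Ur(s))$. Lemma~\ref{lem:surrogate}(ii) gives $\tf''(s+\xi)\ge M/(Ur(s)+|\xi|)^2$. Integrating twice yields $D_{\tf}(s',s)\ge M(t-\ln(1+t))\ge M(t-1)/2$. Thus
\[
D_g(s',s)\ge\frac{M(t-1)}2-\frac{3\mu}2-\frac{5Mt}U\ge\frac{Mt}4-M,
\]
which is (iii).
\end{proof}

The second lemma says that every node is a representative sample of the examples. Call the centres \emph{valid} if, for some $x\in\cB$, every margin $\ip{a_j}x$ lies in its zone. Springs are always created with valid centres. For $v\in\R^N$ let $\#_I(\gamma):=|\{j\in I:|v_j|\ge\gamma\}|$ and $\#(\gamma):=\#_{[N]}(\gamma)$.

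\begin{lemma}\label{lem:order}
There is $E=O(d\ell)$ such that, with probability at least $0.99$, the order of the leaves is \emph{good} in the following sense. For all valid centres, all $\delta\in\R^d$, all $\gamma>0$ and every node $I$, of depth $h$ say, the vector $v_j=\ip{a_j}\delta/r_j(\bar s_j)$ satisfies
\[
2^{-h-1}\#(4\gamma)-E\le\#_I(\gamma)\le2^{1-h}\#(\gamma/4)+E .
\]
\end{lemma}

\begin{proof}
All radii are at least some $r_{\min}=2^{-O(\ell)}$. Take a net of $\cB$ with precision $r_{\min}/\sqrt\Lambda$ and $2^{O(d\ell)}$ points. For a net point $\hat x$ let $\hat r_j=r_j(\ip{a_j}{\hat x})$, and consider the sets
\[
\{j:|\ip{a_j}\delta|\ge\hat r_j\},\qquad\delta\in\R^d .
\]
Each is determined by the position of $\delta$ relative to $2N$ hyperplanes, so there are at most $(4N+1)^d$ of them. Over all net points we obtain a family of $2^{O(d\ell)}$ sets, which does not depend on the order of the leaves.

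Fix a set $A$ in this family and a node $I$ of depth $h$. Then $Z=|A\cap I|$ is hypergeometric with mean $\bar Z=2^{-h}|A|$. Convex functions have no larger expectation under sampling without replacement than with replacement \cite[Theorem 4]{Hoeffding}. Hence $\E e^{Z}\le e^{2\bar Z}$ and $\E e^{-Z}\le e^{-\bar Z/2}$, and
\[
\bar Z/2-E\le Z\le2\bar Z+E
\]
holds except with probability $2e^{-E}$. For a suitable $E=O(d\ell)$, a union bound gives this for all $A$ and $I$ with probability at least $0.99$.

Given centres valid at $x$, take the net point $\hat x$ nearest to $x$. Then $|\ip{a_j}{\hat x}-\bar s_j|\le2r_j(\bar s_j)$, so $\hat r_j/r_j(\bar s_j)\in[\frac12,2]$. The set $A_t=\{j:|\ip{a_j}\delta|\ge t\hat r_j\}$ belongs to the family for every $t>0$, and
\[
\{j:|v_j|\ge4\gamma\}\subseteq A_{2\gamma}\subseteq\{j:|v_j|\ge\gamma\}\subseteq A_{\gamma/2}\subseteq\{j:|v_j|\ge\gamma/4\}.
\]
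Both inequalities follow.
\end{proof}

From now on we fix a good order. Let $\rho(v):=\sum_j\min\{1,v_j^2\}$.

\begin{lemma}\label{lem:spring}
Every spring of level $q$ satisfies, for all $x\in\R^d$ and with $v=v(x)$:\\
(i) $2^{-q}\rho(v)\le8S_q(x)+O(d\ell^2)$;\\
(ii) $\sum_{j\in I_h}\min\{1,64v_j^2/\gamma_h^2\}\le2^{11-q}\rho(v)+E$ for $q\le h\le H$;\\
(iii) $\E[2^qS_q(x)]\le28\|v\|_1$, where $x$ is fixed and the expectation is over the nodes $I_h$.
\end{lemma}

\begin{proof}
(i) If $q>H$, then $\rho(v)\le N\le2^q$. Otherwise $\gamma_q=1$, $\gamma_{h-1}^2=2\gamma_h^2$ and $N\gamma_H^2=2^q$, so
\[
\rho(v)\le2^q+2\sum_h\gamma_h^2\,\#(\gamma_h).
\]
By Lemma~\ref{lem:order}, $2^{-q}\gamma_h^2\#(\gamma_h)=2^{-h}\#(\gamma_h)\le2\#_{I_h}(\gamma_h/4)+2E$. Each example counted by $\#_{I_h}(\gamma_h/4)$ contributes at least $\chi(2)=\frac12$ to $S_q(x)$. The claim follows.

(ii) The left side equals $\int_0^1\#_{I_h}(\gamma_h\sqrt t/8)\,dt$. By Lemma~\ref{lem:order} and $\gamma_h\le1$, this is at most
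\[
2^{1-h}\sum_j\min\{1,2^{10}v_j^2/\gamma_h^2\}+E\le2^{11-h}\gamma_h^{-2}\rho(v)+E=2^{11-q}\rho(v)+E .
\]

(iii) Since $\chi(t)\le t$ and $\Prob(j\in I_h)=2^{-h}$, the expectation is at most $8\|v\|_1\sum_h\gamma_h\le28\|v\|_1$.
\end{proof}

The fourth lemma shows that the flags detect every exit from a zone.

\begin{lemma}\label{lem:flags}
With probability at least $1-(QK+2)2^{-\ell^2}$, every refreshed example is flagged in the iteration in which it is refreshed.
\end{lemma}

\begin{proof}
Call $k\in[K]$ a \emph{$q$-mark} if $\nu_k\ge q$. A \emph{link} is a pair of consecutive $q$-marks, for any $q$. We exclude two events. The first is that, for some $q<Q$, there are $\ell^2$ consecutive $q$-marks none of which is a $(q+1)$-mark. It has probability at most $QK2^{-\ell^2}$. The second is that there are at least $\ell^2$ $Q$-marks. As $K\le2^Q$, it has probability at most $1/(\ell^2)!\le2\cdot2^{-\ell^2}$.

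Let $1\le k_0<k\le K$. Scan $[k_0,k]$ from the left, and list the times at which $\nu$ is at least as large as at all earlier times of the scan. Consecutive listed times form a link, and the list ends at the last maximizer of $\nu$ in $[k_0,k]$. Each value of $\nu$ occurs fewer than $\ell^2$ times in the list. The same scan from the right reaches the same maximizer. So $k_0$ and $k$ are joined by at most $2(Q+1)\ell^2\le\ell^4$ links inside $[k_0,k]$.

Suppose $j$ is not flagged at time $k$. Then $k\ge2$; let $k_0\in[1,k)$ be the time of its latest refresh. For each link $(k',k'')$ above, a spring was created at time $k'$, using the current centre of $j$, and was tested at time $k''$. Since $j$ was not flagged at time $k''$,
\[
|\ip{a_j}{x^{k''}-x^{k'}}|<\ell^{-4}r_j(\bar s_j).
\]
Summing over the links shows that $\ip{a_j}{x^k}$ is in the zone. Hence $j$ is not refreshed.
\end{proof}

The last lemma analyzes the inner loop. Let $z^k$ be the value of $z$ after iteration $k$, with $z^0=0$, and let $\tau:=\theta^2L/m\le1$.

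\begin{lemma}\label{lem:inner}
Let $u\in\cB$ and $G=G_{k-1}$. Conditionally on the first $k-1$ iterations,
\[
\E\big[G(x^k)+\theta D_G(u,x^k)+\tau\|z^k-u\|^2\big]\le(1-\theta)G(x^{k-1})+\theta G(u)+\tau\|z^{k-1}-u\|^2 .
\]
\end{lemma}

\begin{proof}
Every term $e$ is convex. We check that its smoothness constant is at most $Lp_e$. Since $\mu/r_j^2=2\tf_j''=O(\ell)$, a spring term at depth $h$ has constant
\[
\frac{64V\mu2^q\|a_j\|^2}{r_j^2\gamma_h^2}=O\big(V\ell\,2^h\|a_j\|^2\big),\qquad\text{while}\qquad p_e=\Omega\Big(\frac{2^h\|a_j\|^2}{\ell^2\Lambda}\Big).
\]
A lazy loss obeys the same two estimates with $h=0$. The first term has constant $1$ and $p_e=\Omega(1/(\ell^2\Lambda))$. In all cases the ratio is $O(\ell^{12}\Lambda)\le L$. Terms with $a_j=0$ are constant and can be ignored.

Consider one inner step. Write $x=x^{k-1}$ and $y=y^i$, and write the new value of $z$ as $z^+=\bar z-\eta\xi$. An $L_e$-smooth convex function satisfies $\|\nabla e(y)-\nabla e(x)\|^2\le2L_eD_e(x,y)$. Therefore
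\[
\E\xi=\nabla G(y)-\nabla G(x),\qquad\E\|\xi\|^2\le2LD_G(x,y).
\]
The projection gives $\|\bar z-u\|^2\le\|z-u\|^2-2\eta\ip{\nabla G(x)}{\bar z-u}$. Hence
\[
\E\|z^+-u\|^2\le\|z-u\|^2-2\eta\ip{\nabla G(y)}{\bar z-u}+2\eta^2LD_G(x,y).
\]
Multiplying by $\theta/(2\eta)=\theta^2L$, we get
\[
\theta\ip{\nabla G(y)}{\bar z-u}\le\theta^2L\big(\|z-u\|^2-\E\|z^+-u\|^2\big)+\tfrac12D_G(x,y).
\]
Since $\theta(\bar z-u)=(1-\theta)(y-x)+\theta(y-u)$, the left side equals
\[
G(y)-(1-\theta)G(x)-\theta G(u)+(1-\theta)D_G(x,y)+\theta D_G(u,y).
\]
As $\theta\le\frac12$, the terms in $D_G(x,y)$ can be dropped. Averaging over the $m$ steps proves the lemma.
\end{proof}

We now prove the theorem. Let $x^*$ minimize $F$. As $\Delta$ is correct, $-1\le F(x^*)\le-\frac12$. Strong convexity then gives $\|x^*\|^2\le2$, so $u:=x^*/2\in\cB$. Let $\tF$ be \eqref{eq:F} with $\tf_j$ in place of $f_j$. Since $NM\le\ell^{-3}$, Lemma~\ref{lem:surrogate}(i) gives
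\begin{equation}\label{eq:sandwich}
2F(x/2)-O(1/\ell)\le\tF(x)\le F(2x)/2+O(1/\ell)\qquad(x\in\cB).
\end{equation}
By Lemma~\ref{lem:lazy}(i), $G_k\ge\tF-\frac32N\mu$. In particular $\tF\ge-3$ and $G_k\ge-3$ on $\cB$. Also $G_0(0)=0$.

Let $Y_k:=G_{k-1}(x^k)-G_k(x^k)$ be the decrease caused by changing the model. Summing Lemma~\ref{lem:inner} over $k$ gives
\begin{equation}\label{eq:sum}
\theta\sum_{k=0}^{K-1}\E G_k(x^k)+\sum_{k=1}^K\E Y_k\le\theta\Big(\sum_{k=0}^{K-1}\E G_k(u)-\sum_{k=1}^K\E D_{G_{k-1}}(u,x^k)\Big)+4 .
\end{equation}

\emph{The right side of \eqref{eq:sum}.} Let
\[
\Gamma_k:=\sum_j\frac{|\ip{a_j}{u-x^k}|}{r_j(\ip{a_j}{x^k})},
\]
which is determined before $\nu_k$ is drawn. All terms of the model are convex, so Lemma~\ref{lem:lazy}(iii) gives
\[
D_{G_{k-1}}(u,x^k)\ge U\mu\,\Gamma_k/8-NM .
\]
A spring of level $q$ is created at time $k$ with probability $2^{-q}$. At that moment all margins are in their zones, so $\|v(u)\|_1\le2\Gamma_k$. By Lemma~\ref{lem:spring}(iii), the conditional mean of $2^qS_q(u)$ is at most $56\Gamma_k$. The number of models containing this spring depends only on $\nu_{k+1},\nu_{k+2},\dots$ and has mean at most $2^q$. Using $g_j\le\tf_j$, we obtain
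\[
\sum_{k=0}^{K-1}\E G_k(u)\le K\tF(u)+56V\mu(Q+1)\sum_{k=1}^K\E\Gamma_k .
\]
Now $56V(Q+1)\le U/8$, $\theta K=\ell$ and $\ell NM\le1$. So the right side of \eqref{eq:sum} is at most $\ell\tF(u)+5$.

\emph{The left side of \eqref{eq:sum}.} Let $R_k$ be the number of refreshes at time $k$. A present spring of level $q$ is tested and discarded with probability $2^{-q}$, independently of $x^k$ and of the past. If tested, it flags at most $\ell^8\rho(v(x^k))$ examples. On the exceptional event of Lemma~\ref{lem:flags} there are at most $NK$ refreshes, which adds at most $1$ to the expectation. So Lemma~\ref{lem:spring}(i) gives
\begin{equation}\label{eq:refresh}
\sum_k\E R_k\le N+1+8\ell^8\sum_k\E\sigma_k+O(dK\ell^{11}).
\end{equation}
A refresh raises the model by at most $\frac32\mu$, and new springs vanish at $x^k$. The discarded springs have expected total value $V\mu\,\E\sigma_k$ at $x^k$. Since $12\ell^8\le V/2$ and $\mu(N+dK\ell^{11})=O(1)$,
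\[
\sum_k\E Y_k\ge V\mu\sum_k\E\sigma_k-\frac32\mu\sum_k\E R_k\ge\frac{V\mu}2\sum_k\E\sigma_k-O(1).
\]
By convexity of $\tF$, we also have $\theta\sum_{k<K}G_k(x^k)\ge\ell\tF(\bar x)-\frac32\ell N\mu\ge\ell\tF(\bar x)-1$.

\emph{Conclusion.} Substituting these estimates into \eqref{eq:sum} yields
\[
\ell\,\E\big[\tF(\bar x)-\tF(u)\big]+\frac{V\mu}2\sum_k\E\sigma_k\le O(1).
\]
As $\tF(\bar x)\ge-3$ and $\tF(u)\le0$, we get $\sum_k\E\sigma_k=O(\ell/(V\mu))=\tO(n+dK)$. As $\sigma_k\ge0$, we get $\E\tF(\bar x)\le\tF(u)+O(1/\ell)$. By \eqref{eq:sandwich},
\[
2\,\E F(\bar x/2)\le F(x^*)/2+O(1/\ell)\le-\tfrac14+O(1/\ell)\le-\tfrac15 .
\]
This completes the proof. \qed

\section*{Proof of Theorem~\ref{thm:cost}}

We need a way to find the examples that have moved.

\begin{lemma}\label{lem:tree}
Vectors $b_1,\dots,b_N\in\R^d$ can be stored in $\tO(Nd)$ operations, and any one of them replaced in $\tO(d)$ operations, so that the following query is supported. Given a node $I$, a vector $\delta$ and $\gamma>0$, list all $j\in I$ with $|v_j|\ge\gamma$, where $v_j=\ip{b_j}\delta$. If the vectors and the query are independent of the randomness of the structure, the answer is wrong with probability at most $2N2^{-\ell^2}$, and the expected cost is
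\[
\tO(d)\Big(1+\sum_{j\in I}\min\{1,v_j^2/\gamma^2\}\Big).
\]
\end{lemma}

\begin{proof}
Draw independent uniform signs $\varepsilon_{ij}$ for $i\in[\ell^2]$ and $j\in[N]$. At every node $I'$ store the $\ell^2$ vectors $\sum_{j\in I'}\varepsilon_{ij}b_j$. A replacement affects $H+1$ nodes.

A node \emph{passes} if one of its vectors has inner product with $\delta$ of magnitude at least $\gamma$. Test $I$, recursively test the children of every passing node, and report the passing leaves. The test is exact at a leaf. Suppose $I'$ contains some $j$ with $|v_j|\ge\gamma$. Whatever the other signs are, one of the two values of $\varepsilon_{ij}$ makes the $i$th inner product at least $\gamma$ in magnitude. So $I'$ fails with probability at most $2^{-\ell^2}$, and there are fewer than $2N$ nodes.

By Chebyshev's inequality, any node $I'$ passes with probability at most
\[
\min\Big\{1,\ \ell^2\sum_{j\in I'}v_j^2/\gamma^2\Big\}\le\ell^2\sum_{j\in I'}\min\{1,v_j^2/\gamma^2\}.
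\]
Each example lies in $H+1$ nodes, and each test costs $O(d\ell^2)$. This gives the cost bound.
\end{proof}

For each level $q$ we keep one such structure. It stores $b_j=a_j/r_j(\bar s_j)$, and the radii, as they were when the current spring of that level was created. When the spring is replaced, we apply the refreshes that have occurred in the meantime. We also maintain $\sum_j\tf_j'(\bar s_j)a_j$. Initialization thus costs $\tO(nd)$, and each refresh costs $\tO(d)$ in total. The implementation finds flagged examples by queries, and refreshes only those.

Algorithm~\ref{alg} itself does not use the signs. So the queries generated by its run are independent of them, and Lemma~\ref{lem:tree} applies to these queries. There are $O(K\ell^2)$ of them, as described below. By Lemmas~\ref{lem:flags} and~\ref{lem:tree}, with probability at least $0.99$ all are answered correctly and no unflagged example needs a refresh. In that case the implementation reproduces the run. It remains to bound the expected work generated by the run of Algorithm~\ref{alg}.

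\emph{Flags and refreshes.} With probability $2^{-q}$, we query structure $q$ at the root with threshold $\ell^{-4}$. By Lemmas~\ref{lem:tree} and~\ref{lem:spring}(i), the expected cost at time $k$, over all levels, is $\tO(d)(\E\sigma_k+d)$. The number of refreshes is bounded by \eqref{eq:refresh}.

\emph{The gradient $\nabla G_k(x^k)$.} All margins are in their zones, so by Lemma~\ref{lem:lazy}(ii) the lazy losses contribute the maintained sum. New springs contribute zero. In an older spring, only terms with $|v_j(x^k)|\ge\gamma_h/8$ contribute, and one query at each node $I_h$ lists them. By Lemma~\ref{lem:tree} and Lemma~\ref{lem:spring}(i)--(ii), the expected cost is again $\tO(d)(\E\sigma_k+d)$.

\emph{Inner steps.} Let $g=\nabla G_{k-1}(x^{k-1})$. Store $z$ as $\alpha p+\alpha'g$ with scalars $\alpha>0$ and $\alpha'$, and maintain $\|p\|^2$, $\ip pg$ and $\|g\|^2$. Subtracting $\eta g$ and projecting onto $\cB$ change only the two scalars. A term belonging to example $j$ is evaluated and applied in $\tO(\|a_j\|_0)$ operations. The first term costs $O(d)$ and has probability at most $1/\Lambda\le1/d$.

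The nodes of the springs are drawn independently of the sequence $(\nu_k)$. So the example proposed in an inner step is, unconditionally, uniform on $[N]$. By \eqref{eq:norms}, the expected cost of a step is
\[
\tO\Big(1+\frac1N\sum_j\frac{n\|a_j\|^2}\Lambda\|a_j\|_0\Big)=\tO(\omega).
\]
We draw the index defining $x^k$ in advance, so only one $y^i$ is formed explicitly. The inner loop therefore has expected cost $\tO(m\omega+d)=\tO(d^2)$.

Altogether, the expected work is $\tO\big(nd+d^2K+d\sum_k\E\sigma_k\big)$. By Theorem~\ref{thm:progress} this is $\tO(nd+d^2K)$. By Markov's inequality, the work exceeds $100$ times this bound with probability at most $0.01$. \qed

\section*{Proof of Theorem~\ref{thm:main}}

The function $P$ is $\lambda$-strongly convex and $\lambda\Lambda$-smooth. At the current point $w$, put $\Delta_0=\|\nabla P(w)\|^2/(2\lambda)$. Then
\[
\Delta_0/\Lambda\le P(w)-P(w^*)\le\Delta_0 .
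\]
If $\Delta_0=0$, stop. Otherwise one of the guesses $2^{-i}\Delta_0$, $0\le i\le\lceil\log_2\Lambda\rceil$, is correct. Run one round from $w$ for each guess, and abort a round if it exceeds the operation bound of Theorem~\ref{thm:cost}. Among $w$ and the points returned, keep one with the least value of $P$.

Consider a correct guess $\Delta$ and a good order. Since $F\ge-1$, Theorems~\ref{thm:progress} and~\ref{thm:cost} show that the expected decrease of $P$ is at least $(0.1-0.02)\Delta$. The order is good with probability at least $0.99$, and $P$ never increases. So the expected suboptimality shrinks by a factor of at most $19/20$.

By \eqref{eq:K}, this step costs $\tO(nd+d^2+d\sqrt{\kappa C_D})$ operations. Repeating it $O(\log(2/\epsilon))$ times proves the first claim. The second follows from $d^2\le nd$ and $\kappa C_D\le T_D$. \qed

\section*{Proof of Theorem~\ref{thm:dense}}

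Only the case $d>n$ remains. It suffices to reduce the suboptimality by a factor of $4$, with probability at least $\frac12$, in $\tO(nd+n^{3/2}\sqrt\Phi)$ operations. We can then abort, compare and repeat as in the previous proof.

Take \eqref{eq:F} with $\Delta=1$ and without splitting the examples, and move the linear parts of the losses into $c$. Then
\[
F(x)=\ip cx+\tfrac12\|x\|^2+f(A^\top x),\qquad A=\sqrt\kappa\,\bX,
\]
where $f$ is separable, convex and $1$-smooth, with $f(0)=0$ and $\nabla f(0)=0$. As $F$ is $1$-strongly convex and $\Lambda$-smooth, $\|x^*\|\le\|c\|$ and $F(0)-F(x^*)\ge\|c\|^2/(2\Lambda)$. With $y^*=\nabla f(A^\top x^*)$ we have $x^*=-c-Ay^*$, so $\|Ay^*\|\le2\|c\|$.

We use the sparse subspace embedding of \cite{Cohen}. It is a random matrix $\Pi$ with $\tO(n)$ rows and $\tO(1)$ nonzeros per column. With probability at least $0.9$, it preserves all squared norms on a given subspace of dimension at most $n$ within a factor $1\pm\frac14$. Suppose it does so on the range of $A$. Put $\tilde A=\Pi A$, $B=A^\top A$ and $\tilde B=\tilde A^\top\tilde A$, so that $\frac34B\preceq\tilde B\preceq\frac54B$.

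For $y\in\R^n$ define
\[
s(y):=-A^\top c+(\tilde B-B)y,\qquad F_y(\xi):=\tfrac12\|\xi\|^2+f\big(\tilde A^\top\xi+s(y)\big).
\]
Let $\xi_y$ minimize $F_y$, and let $\mathcal Ty:=\nabla f(\tilde A^\top\xi_y+s(y))$. Then $\xi_y=-\tilde A\,\mathcal Ty$, so
\[
\mathcal Ty=\nabla f\big(s(y)-\tilde B\,\mathcal Ty\big),\qquad\text{while}\qquad y^*=\nabla f\big(s(y^*)-\tilde By^*\big).
\]
With $p=\mathcal Ty-y^*$, monotonicity of $\nabla f$ gives
\[
\tfrac34\|Ap\|^2\le p^\top\tilde Bp\le p^\top(\tilde B-B)(y-y^*)\le\tfrac14\|Ap\|\,\|A(y-y^*)\|.
\]
Hence $\|A(\mathcal Ty-y^*)\|\le\frac13\|A(y-y^*)\|$.

Starting from $y=0$, we apply $\mathcal T$ approximately $t=\lceil\log_3(8\Lambda)\rceil$ times. Each time we minimize $F_y$ from $\xi=0$ by Theorem~\ref{thm:main}, with $\epsilon=1/(2^{14}t\Lambda^5)$, and set $y^+=\nabla f(\tilde A^\top\xi+s(y))$. As $\tilde A$ has $\tO(n)$ rows and $\|\tilde A\|_F^2\le\frac54\Phi$, the total cost is $\tO(nd+n^{3/2}\sqrt\Phi)$.

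Suppose $\|A(y-y^*)\|\le2\|c\|$, as holds initially. Then $\|s(y)\|\le2\sqrt\Lambda\|c\|$. Since $F_y\ge0$, the initial suboptimality of $F_y$ is at most $2\Lambda\|c\|^2$. Using $\|A\|\|\tilde A\|\le2\Lambda$ and strong convexity,
\[
\E\|A(y^+-\mathcal Ty)\|^2\le16\epsilon\Lambda^3\|c\|^2 .
\]
By Markov's inequality and induction, with probability at least $15/16$ every step has $\|A(y^+-\mathcal Ty)\|\le\|c\|/(8\Lambda)$, and the supposition persists. The final point $x=-c-Ay$ then satisfies
\[
\|x-x^*\|\le2\cdot3^{-t}\|c\|+\frac{3\|c\|}{16\Lambda}\le\frac{\|c\|}{2\Lambda}.
\]
Thus $F(x)-F(x^*)\le\|c\|^2/(8\Lambda)\le\frac14\big(F(0)-F(x^*)\big)$. \qed

\begin{thebibliography}{99}\small

\bibitem{AKPS} D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. \emph{SODA}, 2019.

\bibitem{Leverage} N. Agarwal, S. Kakade, R. Kidambi, Y. T. Lee, P. Netrapalli and A. Sidford. Leverage score sampling for faster accelerated regression and ERM. \emph{ALT}, 2020.

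\bibitem{PURE} A. Alacaoglu, V. Cevher and S. J. Wright. On the complexity of a practical primal-dual coordinate method. arXiv:2201.07684, 2022.

\bibitem{Katyusha} Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. \emph{STOC}, 2017.

\bibitem{NUACDM} Z. Allen-Zhu, Z. Qu, P. Richt\'arik and Y. Yuan. Even faster accelerated coordinate descent using non-uniform sampling. \emph{ICML}, 2016.

\bibitem{AMS} N. Alon, Y. Matias and M. Szegedy. The space complexity of approximating the frequency moments. \emph{STOC}, 1996.

\bibitem{DenseLP} J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{STOC}, 2021.

\bibitem{TallLP} J. van den Brand, Y. T. Lee, A. Sidford and Z. Song. Solving tall dense linear programs in nearly linear time. \emph{STOC}, 2020.

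\bibitem{CJST} Y. Carmon, Y. Jin, A. Sidford and K. Tian. Coordinate methods for matrix games. \emph{FOCS}, 2020.

\bibitem{Cohen} M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. \emph{SODA}, 2016.

\bibitem{CM} G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{Journal of Algorithms} 55, 2005.

\bibitem{CR} D. Csiba and P. Richt\'arik. Coordinate descent face-off: primal or dual? arXiv:1605.08982, 2016.

\bibitem{APPA} R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. \emph{ICML}, 2015.

\bibitem{GS} N. Gupta and A. Sidford. Exploiting numerical sparsity for efficient learning: faster eigenvector computation and regression. \emph{NeurIPS}, 2018.

\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.

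\bibitem{IW} P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. \emph{STOC}, 2005.

\bibitem{TwoSparse} S. Jiang, L. Li, A. Sidford and C. Zhang. Two-sparse finite-sum optimization. arXiv:2612.06765, 2026.

\bibitem{SVRG} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. \emph{NIPS}, 2013.

\bibitem{LZ} G. Lan and Y. Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming} 171, 2018.

\bibitem{LSZ} Y. T. Lee, Z. Song and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. \emph{COLT}, 2019.

\bibitem{Catalyst} H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NIPS}, 2015.

\bibitem{APCG} Q. Lin, Z. Lu and L. Xiao. An accelerated proximal coordinate gradient method. \emph{NIPS}, 2014.

\bibitem{LPT} Y. P. Liu, R. Peng, C. Tang, A. Weng and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. Preprint, 2025.

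\bibitem{NN} Y. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{Pugh} W. Pugh. Skip lists: a probabilistic alternative to balanced trees. \emph{Communications of the ACM} 33, 1990.

\bibitem{Quartz} Z. Qu, P. Richt\'arik and T. Zhang. Quartz: randomized dual coordinate ascent with arbitrary sampling. \emph{NIPS}, 2015.

\bibitem{SDCA} S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research} 14, 2013.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.

\bibitem{DRP} L. Zhang, M. Mahdavi, R. Jin, T. Yang and S. Zhu. Recovering the optimal solution by dual random projection. \emph{COLT}, 2013.

\bibitem{SPDC} Y. Zhang and L. Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. \emph{ICML}, 2015.

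\bibitem{MiG} K. Zhou, F. Shang and J. Cheng. A simple stochastic variance reduced algorithm with fast convergence rates. \emph{ICML}, 2018.

\end{thebibliography}

\end{document}
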